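\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\msat}{m_{\mathrm{sat}}}

\title{The Exact Worst-Case Sample Count for Minimax State Reconstruction in Scalar-Output Time-Invariant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how many samples an observable scalar-output linear time-invariant system can require to match the minimax $\ell_\infty$ state error of its continuous output history under bounded noise. Baranowski proved the bound $n^2$ for $n$ states, showed that it is sharp for time-varying systems, and left the time-invariant case open, with examples requiring $n+1$ samples. We prove that the exact worst case is $n^2-n+2$ for $n\ge3$ and $3$ for $n=2$. We then fix the spectrum and the horizon and maximize only over state coordinates. For $n\ge3$ this maximum is at least $n\lfloor(n-1)/2\rfloor$ for every spectrum. For almost every spectrum it equals $n^2-2n+2$, $n^2-n+1$, or $n^2-n+2$, and each value occurs on an open set. For every real spectrum we determine it exactly: it is $n^2-n+1$ if the eigenvalues have one strict sign and the horizon exceeds a Chebyshev threshold, and $n^2-2n+2$ otherwise.
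\end{abstract}

\section{Introduction}
\label{sec:introduction}

An observable linear system with $n$ states and one output can be reconstructed from $n$ noise-free samples. If the samples carry bounded errors, further samples may reduce the worst-case state error. The reduction stops once the error equals that of the whole continuous record. The number of samples needed to reach this point is denoted by $\msat$.

Sampling design under bounded errors was studied by Belforte, Bona, and Frediani \cite{belforte} and by Micchelli \cite{micchelli}. For a single linear functional of the state, $n$ times suffice for optimal recovery. The same support bound appears in Elfving's theory of regression design \cite{elfving} and in Neustadt's theory of impulsive control \cite{neustadt}. Carter and Brient \cite{carter} describe the associated cones of optimal representations.

These problems are governed by the faces of the symmetric convex hull of a curve. For periodic trajectories of linear systems, Smilansky \cite{smilansky} classified the faces of the convex hull in dimension four, where none is three-dimensional. Barvinok and Novik \cite{barvinok} studied the symmetric moment curve and its rotating family of simplex faces. Ciripoi, Kaihnsa, L\"ohne, and Sturmfels \cite{ciripoi} compute convex hulls of more general trajectories.

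The closest work is that of Baranowski \cite{baranowski}, who introduced $\msat$ for recovery of the whole state in the $\ell_\infty$ norm. The main theorem there gives $\msat\le n^2$ for scalar-output linear time-varying systems, with equality for a real-analytic example. That example has $A=0$ and a specially designed time-varying sensor. For linear time-invariant (LTI) systems, the same paper proves $\msat=n$ under strict total positivity and gives examples with $\msat=n+1$ for $n=3,4,6$. It poses the worst-case LTI count as an open problem. We know of no later improvement of these upper or lower bounds.

We solve this problem. Over all observable scalar-output LTI systems with $n\ge3$ states, and on any fixed horizon,
\begin{equation}
    \max\msat=n^2-n+2 .
\end{equation}
For $n=2$ the maximum is $3$. Time invariance therefore saves exactly $n-2$ samples in the worst case when $n\ge3$. Moreover, quadratic growth needs no special dynamics. Every such system has state coordinates in which $\msat\ge n\lfloor(n-1)/2\rfloor$. For almost every spectrum, the largest count over all coordinates is one of three numbers, the least of which is $n^2-2n+2$. For real spectra we find it for every horizon. As a by-product we obtain the exact count for the weakly damped three-state family of \cite{baranowski}, which was also left open.

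Our lower bounds use the idea from \cite{baranowski} of placing the coordinate axes in faces with disjoint vertex sets. The new task is to produce such faces from a constant-coefficient differential equation. We do this with time translation, a perturbation argument, Voigt's alternation theorem \cite{voigt}, and a proof that the faces are simplices for almost every spectrum.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:main} presents the sharp bound. Section~\ref{sec:spectrum} treats a prescribed spectrum. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} lists the limitations. The appendices contain the complete proofs of the theorems.

\section{Problem formulation}
\label{sec:problem}

\subsection{System and output histories}

Let $n\ge2$ and consider
\begin{equation}
    \dot x=Ax+Bu,\qquad y=Cx+v,\qquad |v|\le\delta,
\end{equation}
with $x\in\R^n$, scalar $y$, known input, and observable $(A,C)$. We estimate $x(t)$ from outputs at delays $\tau\in[0,T]$, where $T>0$. Once the forced response is subtracted, the output at delay $\tau$ equals $Ce^{-A\tau}x(t)$ plus noise.

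Put $\chi(z)=\det(zI+A)$, so that the roots of $\chi$ are the negatives of the eigenvalues of $A$. By observability, $x\mapsto Ce^{-A\tau}x$ is an isomorphism from $\R^n$ onto
\begin{equation}
    V=V_\chi:=\{p:\R\to\R\mid \chi(d/d\tau)p=0\}.
\end{equation}
The state coordinates thus form a basis $\ell_1,\ldots,\ell_n$ of the dual space $V^*$. Conversely, every real monic $\chi$ of degree $n$ and every basis of $V_\chi^*$ arise from an observable pair: take a companion realization and change coordinates.

Let $h_\tau\in V^*$ be the evaluation $h_\tau(p)=p(\tau)$. The \emph{rank} of a set of times is the dimension of the span of its evaluations. The set is \emph{independent} if these evaluations are linearly independent. The space $V$ is invariant under differentiation and translation. In particular, translating a set of times preserves its rank.

\subsection{Worst-case error and contact times}

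For a closed set $S\subseteq[0,T]$ and $\ell\in V^*$, define
\begin{equation}
    \alpha(\ell;S)=\sup\{\ell(p):p\in V,\ |p|\le1\text{ on }S\},
    \qquad
    \gamma(S)=\max_j\alpha(\ell_j;S).
\end{equation}
The minimax $\ell_\infty$ state error from the delays in $S$ is $\delta\gamma(S)$ \cite[Section~2]{baranowski}. Write $\|p\|=\max_{[0,T]}|p|$ and $\|\ell\|=\alpha(\ell;[0,T])$. Then $\alpha(\ell;S)\ge\|\ell\|$ for every $S$.

If $\|p\|=1$, the \emph{contact set} of $p$ is
\begin{equation}
    Z(p)=\{\tau\in[0,T]:|p(\tau)|=1\}.
\end{equation}
By analyticity it is finite unless $p$ is constant. Times in $(0,T)$ are called \emph{interior}. We say that $p$ \emph{norms} $\ell$ if $\|p\|=1$ and $\ell(p)=\|\ell\|$. The following duality facts are classical.

\begin{proposition}[Optimal representations]
\label{prop:duality}
Let $\|p\|=1$ and $\ell\ne0$.
\begin{enumerate}
\item[(a)] The function $p$ norms $\ell$ if and only if
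\begin{equation}
    \ell=\sum_{\tau\in E}a_\tau\,p(\tau)h_\tau,\qquad a_\tau>0,
    \label{eq:representation}
\end{equation}
for a finite set $E\subseteq Z(p)$. In that case $\|\ell\|=\sum a_\tau$, and $E$ can be chosen independent.
\item[(b)] If $p$ norms $\ell$, then $\alpha(\ell;S)=\|\ell\|$ if and only if \eqref{eq:representation} holds for some $E\subseteq S\cap Z(p)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply the bipolar theorem to the compact set $\operatorname{conv}\{\pm h_\tau:\tau\in S\}$. It shows that $\alpha(\ell;S)$ is the minimum of $\sum|c_\tau|$ over finite representations $\ell=\sum_{\tau\in S}c_\tau h_\tau$, and is infinite if there is none. Each representation satisfies $\ell(p)\le\sum|c_\tau|$, with equality exactly when it has the form \eqref{eq:representation}. This proves both equivalences. Carath\'eodory's theorem for cones gives an independent $E$.
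\end{proof}

\subsection{Sample counts}

As in \cite{baranowski}, a finite set $S\subset[0,T]$ is \emph{saturating} if $\gamma(S)=\gamma([0,T])$, and $\msat$ is the least size of such a set. A saturating set has rank $n$, so $\msat\ge n$. To separate the dynamics from the coordinates in which the error is measured, define
\begin{equation}
    M(\chi,T)=\max\{\msat:\ \ell_1,\ldots,\ell_n\text{ is a basis of }V_\chi^*\}.
\end{equation}
This is the largest count among the observable scalar-output systems with the given spectrum. It is also the largest count obtainable from any one of them by changing state coordinates.

\section{The sharp time-invariant sample bound}
\label{sec:main}

The first theorem gives the best bound that depends only on the state dimension.

\begin{theorem}[Exact worst-case LTI count]
\label{thm:main}
Let $n\ge2$ and $T>0$. Every observable scalar-output LTI system with $n$ states satisfies
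\begin{equation}
    \boxed{\;
    \msat\le
    \begin{cases}
        3,&n=2,\\
        n^2-n+2,&n\ge3.
    \end{cases}\;}
\end{equation}
For every such $n$ and $T$, some system attains equality. If $n=2$ or $n\ge5$, its matrix $A$ can be chosen Hurwitz.
\end{theorem}

The upper bound comes from differentiation. If a nonconstant $p$ norms a coordinate, then $p'$ is a nonzero element of $V$ that vanishes at all interior contacts. These contacts have rank at most $n-1$. Each coordinate therefore needs at most $n-1$ interior samples, and the two endpoints are shared by all coordinates. Constant norming functions and the case $n=2$ need separate arguments.

The lower bound comes from translation. We construct an output function that is bounded by one on an interval slightly longer than $T$. It reaches the bound at both ends and at $n-1$ independent interior times. A window of length $T$ sliding along this interval always contains the $n-1$ contacts, at delays that change with its position. In each of its two extreme positions it also has an endpoint contact. Assigning $n$ positions to the $n$ coordinates forces
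\[
    2n+(n-2)(n-1)=n^2-n+2
\]
distinct samples. Appendix~\ref{app:main} gives the details.

A slightly smaller count has a closed-form example, based on the simplex faces of the symmetric moment curve \cite{barvinok}. Let $n$ be even, let $T=\pi$, and take
\begin{equation}
    V=\operatorname{span}\{\cos k\tau,\ \sin k\tau:\ k=1,3,\ldots,n-1\}.
    \label{eq:odd-harmonics}
\end{equation}
For $p\in V$, the function $e^{i(n-1)\tau}p(\tau)$ is a polynomial of degree at most $n-1$ in $e^{2i\tau}$. Hence any $n$ distinct times in $[0,\pi)$ are independent. Choose distinct $s_1,\ldots,s_n\in(0,\pi/(n-1))$ and set
\begin{equation}
    \ell_j(p)=p(s_j)+\sum_{l=0}^{n-2}(-1)^l\,p\Bigl(s_j+\frac{l\pi}{n-1}\Bigr).
\end{equation}
Summing geometric series gives $\ell_j(p)=(Wp)(s_j)$, where $W$ multiplies the highest harmonic by $n$ and fixes the others. So the $\ell_j$ form a basis. Each $\ell_j$ has norm $n$ and is normed by $\cos((n-1)(\tau-s_j))$, whose contacts are exactly the $n-1$ times in the sum. By Proposition~\ref{prop:duality}, a set is saturating exactly when it contains all these times for every $j$. Thus $\msat=n^2-n$. For instance, two undamped oscillators can require twelve samples.

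\section{Systems with a prescribed spectrum}
\label{sec:spectrum}

We now fix the dynamics and vary only the state coordinates. The results of this section are proved in Appendix~\ref{app:spectrum}.

\subsection{Arbitrary and generic spectra}

Identify real monic polynomials of degree $n$ with $\R^n$ through their coefficients.

\begin{theorem}[Quadratic growth for every spectrum]
\label{thm:generic}
Fix $n\ge3$ and $T>0$.
\begin{enumerate}
\item[(a)] Every $\chi$ satisfies $M(\chi,T)\ge n\lfloor(n-1)/2\rfloor$.
\item[(b)] For Lebesgue-almost every $\chi$,
\begin{equation}
    M(\chi,T)\in\{\,n^2-2n+2,\ \ n^2-n+1,\ \ n^2-n+2\,\}.
    \label{eq:three-values}
\end{equation}
Each of the three values is taken on a nonempty open set of polynomials.
\end{enumerate}
\end{theorem}

The main step in (b) shows that, for almost every $\chi$, every nonconstant function of norm one has an independent contact set. Alternation then supplies a contact set of rank $n$, and translation supplies disjoint contact sets of rank at least $n-2$.

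Exceptional spectra do occur. In \eqref{eq:odd-harmonics} one has $p(\tau+\pi)=-p(\tau)$, so endpoint contacts are also zeros of $p'$. Every contact set then has rank at most $n-1$, and $M=n^2-n$. For even $n\ge4$ this is not among the values in \eqref{eq:three-values}.

\subsection{The exact count for real spectra}

Suppose that the roots $\lambda_1,\ldots,\lambda_n$ of $\chi$ are all positive or all negative, and let $\chi_-(z)=\prod_k(z+|\lambda_k|)$. There is exactly one $P\in V_{\chi_-}$ such that
\begin{equation}
    |P|\le1\text{ on }[0,\infty),\qquad
    P(s_i)=(-1)^i\ \text{ for some }\ 0=s_0<s_1<\cdots<s_{n-1}.
    \label{eq:chebyshev}
\end{equation}
This is the Chebyshev function of the half-line; see \cite{karlin} for the general theory and Appendix~\ref{app:real} for a proof. The points $s_1,\ldots,s_{n-1}$ are the zeros of $P'$. Define
\begin{equation}
    T_0(\chi)=s_{n-1}-s_1 .
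\end{equation}

\begin{theorem}[Real spectra]
\label{thm:real}
Let $n\ge2$ and $T>0$, and let all roots of $\chi$ be real, with any multiplicities. If the roots are all positive or all negative and $T>T_0(\chi)$, then
\begin{equation}
    M(\chi,T)=n^2-n+1 .
\end{equation}
In every other case,
\begin{equation}
    M(\chi,T)=n^2-2n+2 .
\end{equation}
\end{theorem}

The proof also gives information in fixed coordinates.

\begin{corollary}[Weakly damped three-state systems]
\label{cor:damped}
Let $n=3$ and $T>0$. Suppose that $A$ is singular with real spectrum, that $C=e_j^T$ for some $j$, and that $(A,C)$ is observable. Then $(A-\varepsilon I,C)$ has $\msat\le4$ for all sufficiently small $\varepsilon>0$.
\end{corollary}

The interior-sensing chains of \cite[Theorem~3]{baranowski} meet these hypotheses, with eigenvalues $0,-\omega,-2\omega$ and $C=e_2^T$. For each parameter choice in that theorem, \cite[Corollary~2]{baranowski} gives $\msat>3$ under sufficiently small damping. Their exact count is therefore four for all sufficiently small $\varepsilon>0$.

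\section{Examples}
\label{sec:examples}

\subsection{An explicit threshold}

Let $A$ have eigenvalues $-1,\ldots,-n$. Put $c=\cos(\pi/(2n))$, and let $\mathsf T_n$ be the Chebyshev polynomial. Since $\mathsf T_n(-c)=0$, the function
\[
    P(\tau)=\mathsf T_n\bigl((1+c)e^{-\tau}-c\bigr)
\]
is a combination of $e^{-\tau},\ldots,e^{-n\tau}$. It satisfies \eqref{eq:chebyshev} with $e^{-s_i}=(c+\cos(i\pi/n))/(1+c)$. Hence
\begin{equation}
    T_0=\log\frac{c+\cos(\pi/n)}{c-\cos(\pi/n)}=2\log n+O(1).
\end{equation}
For three states, the largest count is $5$ when $T\le\log(2+\sqrt3)$ and $7$ for every longer horizon. In modal coordinates the same plant needs only three samples, by total positivity \cite[Theorem~2]{baranowski}.

\subsection{The effect of coordinates in earlier examples}

Table~\ref{tab:examples} compares the counts in \cite{baranowski} with the largest counts for the same dynamics. The entries for $M$ in the first three rows follow from Theorem~\ref{thm:real}.

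\begin{table}[ht]
\centering
\caption{Sample counts for the systems of \cite{baranowski}.}
\label{tab:examples}
\begin{tabular}{lccc}
\toprule
System & $n$ & $\msat$ in \cite{baranowski} & $M(\chi,T)$\\
\midrule
Interior-sensing chain & $3$ & $4$ & $5$\\
Nilpotent system & $4$ & $5$ & $10$\\
RC chain & $7$ & $7$ & $37$ if $T\le T_0$; \ $43$ if $T>T_0$\\
Three-storey building, $T=10$ & $6$ & $7$ & between $30$ and $32$\\
\bottomrule
\end{tabular}
\end{table}

The building has frequencies $\omega_r=2\sin((2r-1)\pi/14)$, $r=1,2,3$. The function $\cos(\omega_3(\tau-1))$ is bounded by one on $\R$. Since $\omega_3>\sqrt3$, its contacts $1+l\pi/\omega_3$, $0\le l\le4$, lie in $(0,10)$. They are independent, by a Vandermonde determinant with the five distinct nodes $-1$, $e^{\pm i\pi\omega_1/\omega_3}$, and $e^{\pm i\pi\omega_2/\omega_3}$. Lemma~\ref{lem:translation} below gives $M\ge30$, and Theorem~\ref{thm:main} gives $M\le32$.

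\section{Discussion and conclusions}
\label{sec:discussion}

For scalar outputs and $n\ge3$, time invariance lowers the worst-case sample count from $n^2$ to $n^2-n+2$. Every real spectrum, and almost every spectrum, comes within $n$ samples of this bound in suitable coordinates. No assumption on the eigenvalues and the horizon alone can give a subquadratic bound. Such a bound must also restrict the coordinates, as total positivity does.

The results concern exact attainment of the minimax error. The coordinates in the lower bounds are chosen for this purpose and may be poorly conditioned. We do not estimate the accuracy lost by using fewer samples.

Two counting questions remain. For exceptional spectra with nonreal roots, our general lower bound is only about $n^2/2$, and we do not know whether $M\ge n^2-2n+2$ always holds. For Hurwitz systems with $n=3$ or $n=4$, Theorems~\ref{thm:main} and~\ref{thm:real} leave the two possible worst cases $n^2-n+1$ and $n^2-n+2$.

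\appendix

\section{Proof of the sharp bound}
\label{app:main}

\subsection{The upper bound}

Let $\kappa=\kappa(\chi,T)$ be the largest rank of $Z(p)\cap(0,T)$ over nonconstant $p\in V$ with $\|p\|=1$.

\begin{lemma}[Interior samples]
\label{lem:upper}
One has $\kappa\le n-1$. For each nonzero $\ell\in V^*$ there is a set $I$ of at most $\max\{\kappa,n-2\}$ interior times with $\alpha(\ell;I\cup\{0,T\})=\|\ell\|$. Consequently
\begin{equation}
    M(\chi,T)\le n\max\{\kappa,n-2\}+2\le n^2-n+2 .
    \label{eq:upper}
\end{equation}
\end{lemma}

\begin{proof}
For nonconstant $p$ of norm one, the nonzero function $p'\in V$ vanishes at the interior contacts. Thus $\kappa\le n-1$. If such a $p$ norms $\ell$, the independent set $E$ of Proposition~\ref{prop:duality} has at most $\kappa$ interior times, as required.

Otherwise $1\in V$, and after a change of sign the constant $1$ norms $\ell$. We place the largest possible weight at an endpoint, as in the theory of canonical moment representations \cite{karlin}. The functional $\ell$ lies in the convex cone $K$ generated by $\{h_\tau:\tau\in[0,T]\}$. This cone is closed, because its generators form a compact set and satisfy $h_\tau(1)=1$. Let $a\in[0,\ell(1)]$ be the largest number with $\ell-ah_0\in K$. Then $\ell-ah_0$ is a boundary point of $K$. A supporting hyperplane gives a nonzero $f\in V$ with $f\ge0$ on $[0,T]$ and $(\ell-ah_0)(f)=0$.

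Write $\ell-ah_0$ as a positive combination of evaluations on an independent set $E$, possibly empty, and let $I=E\cap(0,T)$. Then $f$ vanishes on $E$, and $f'$ vanishes on $I$. If $I$ is nonempty, $f$ and $f'$ are linearly independent, since a nonzero solution of $f'=cf$ has no zero. Hence $|I|\le n-2$. Proposition~\ref{prop:duality}(b) gives $\alpha(\ell;I\cup\{0,T\})=\|\ell\|$.

Finally, the sets $I$ for $\ell_1,\ldots,\ell_n$, together with $0$ and $T$, form a saturating set.
\end{proof}

\subsection{Forcing distinct samples}

Call nonconstant functions $p_1,\ldots,p_d\in V$ of norm one a \emph{separated family} if their contact sets are pairwise disjoint and there are $\tau_j\in Z(p_j)$ such that $\{\tau_1,\ldots,\tau_d\}$ is independent. The empty family is separated, and so is any single nonconstant function of norm one. The next lemma is a coordinate-free form of the face argument in \cite{baranowski}.

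\begin{lemma}[Disjoint contact sets]
\label{lem:forcing}
If $p_1,\ldots,p_n$ is a separated family, then $M(\chi,T)\ge\sum_j\rank Z(p_j)$.
\end{lemma}

\begin{proof}
Put $\ell_j=\sum_{\tau\in Z(p_j)}a_\tau p_j(\tau)h_\tau$. The determinant of $\ell_1,\ldots,\ell_n$ is a polynomial in the weights. It is nonzero when all $a_{\tau_j}=1$ and the other weights vanish, so its zero set is null. Next fix $j$ and a subset of $Z(p_j)$ with fewer than $\rank Z(p_j)$ elements. The weights for which $\ell_j$ lies in the span of its evaluations form a proper subspace.

Choose positive weights outside these finitely many null sets, and scale each $\ell_j$ to norm one. The $\ell_j$ form a basis, $p_j$ norms $\ell_j$, and $\gamma([0,T])=1$. A saturating set $S$ must have $\alpha(\ell_j;S)=1$ for every $j$. Proposition~\ref{prop:duality}(b) and the choice of weights give $|S\cap Z(p_j)|\ge\rank Z(p_j)$. Now sum over the disjoint contact sets.
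\end{proof}

\begin{lemma}[Translation]
\label{lem:translation}
Let $q\in V$ be nonconstant, with $|q|\le1$ on a compact interval $J\supsetneq[0,T]$. Suppose that $|q|=1$ at $k\ge1$ independent interior times. Then every separated family $p_1,\ldots,p_d$, $0\le d\le n$, satisfies
\begin{equation}
    M(\chi,T)\ge\sum_{j=1}^d\rank Z(p_j)+(n-d)k .
\end{equation}
\end{lemma}

\begin{proof}
Let $t_1,\ldots,t_k$ be the given times. For all $s$ in some nondegenerate compact interval, $[s,s+T]\subseteq J$ and every $t_i-s$ is interior. Then $q_s=q(\cdot+s)$ has norm one and $\rank Z(q_s)\ge k$. Also $Z(q_s)\subseteq Y-s$, where $Y=\{t\in J:|q(t)|=1\}$ is finite.

If $d<n$, choose a nonzero $f\in V$ that vanishes at $\tau_1,\ldots,\tau_d$. For all but finitely many of these $s$, the set $Z(q_s)$ misses every $Z(p_j)$ and $f(t_1-s)\ne0$. For such $s$, the choices $p_{d+1}=q_s$ and $\tau_{d+1}=t_1-s$ extend the separated family. Repeat until it has $n$ members, and apply Lemma~\ref{lem:forcing}.
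\end{proof}

\subsection{Sharpness for three or more states}
\label{app:sharp}

Let $n\ge3$. Replacing $(A,T)$ by $(cA,T/c)$ with $c>0$ preserves $\msat$, so one horizon suffices. Choose distinct numbers $z_1,\ldots,z_{n-2}$ in $(0,1/2)$ if $n\le4$, and in $(1,3/2)$ if $n\ge5$. In both cases $\sum_k1/z_k>2$. For $\theta=(\rho,\sigma,c_1,\ldots,c_{n-2})\in\R^n$, set
\begin{equation}
    g_\theta(t)=e^{\rho+\sigma t}\cos\pi t+\sum_{k=1}^{n-2}c_kz_k^{\,t}.
\end{equation}
This function lies in $V_\chi$, where $\chi$ has the $n$ roots $\sigma\pm i\pi$ and $\log z_k$.

\paragraph{Prescribing the critical values.}
We have $g_0(t)=\cos\pi t$. For small $\theta$, the critical points of $g_\theta$ in $[-3/2,n+1/2]$ are therefore nondegenerate and are given by smooth functions $t_l(\theta)$ with $t_l(0)=l$, for $l=-1,\ldots,n$. Put $w_l(\theta)=(-1)^lg_\theta(t_l(\theta))$. Then $w_l(0)=1$. Since $g_0'(l)=0$, the differential of $w_l$ at zero is
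\begin{equation}
    \theta\longmapsto\xi_l=\rho+\sigma l+\sum_kc_k(-z_k)^l .
    \label{eq:linearization}
\end{equation}
These sequences are exactly the solutions of the recurrence $\sum_{i=0}^n\beta_i\xi_{l+i}=0$, where
\[
    \sum_{i=0}^n\beta_iz^i=(z-1)^2\prod_k(z+z_k).
\]
Here $\beta_n=1$, $\beta_0=\prod_kz_k>0$, and $\beta_1=\beta_0(\sum_k1/z_k-2)>0$. A solution is determined by $\xi_1,\ldots,\xi_n$, so $\theta\mapsto(w_1,\ldots,w_n)$ is a local diffeomorphism at zero. Define $\theta(\varepsilon)$ by
\[
    w_1=\cdots=w_{n-1}=1,\qquad w_n=1+\varepsilon .
\]
The tangent vector $\theta'(0)$ has $\xi_1=\cdots=\xi_{n-1}=0$ and $\xi_n=1$. The recurrence at $l=0$ and $l=-1$ gives
\[
    \xi_0=-1/\beta_0<0,\qquad \xi_{-1}=\beta_1/\beta_0^2>0 .
\]
Fix a small $\varepsilon>0$ and write $g=g_{\theta(\varepsilon)}$. Then
\begin{equation}
    w_{-1}>1,\qquad 0<w_0<1,\qquad w_1=\cdots=w_{n-1}=1,\qquad w_n>1 .
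    \label{eq:pattern}
\end{equation}
The times $t_1,\ldots,t_{n-1}$ are independent. Indeed, at $\varepsilon=0$ the values of $e^{\sigma t}\cos\pi t$ and of the $z_k^t$ at these times form a Vandermonde matrix with distinct nonzero nodes $-1,z_1,\ldots,z_{n-2}$. It stays nonsingular for small $\varepsilon$.

\paragraph{Counting the contacts.}
The function $g$ is strictly monotone between consecutive critical points. By \eqref{eq:pattern}, there are unique $a\in(t_{-1},t_0)$ and $b\in(t_{n-1},t_n)$ with $g(a)=-1$ and $g(b)=(-1)^n$. On $[a,b]$ we have $|g|\le1$, with equality exactly at $a,t_1,\ldots,t_{n-1},b$. The function $g'\in V$ vanishes at every $t_l$ but not at $a$ or $b$. Thus adjoining either $a$ or $b$ to $\{t_1,\ldots,t_{n-1}\}$ gives a set of rank $n$.

Take $\eta>0$ smaller than every gap between these $n+1$ points, and put $T=b-a-\eta$. The functions $p_1=g(\cdot+a)$ and $p_2=g(\cdot+a+\eta)$ have norm one, and
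\[
    Z(p_1)=\{0\}\cup\{t_l-a\}_{l=1}^{n-1},\qquad
    Z(p_2)=\{t_l-a-\eta\}_{l=1}^{n-1}\cup\{T\}.
\]
These sets are disjoint and both have rank $n$, so $p_1,p_2$ is a separated family. Apply Lemma~\ref{lem:translation} with $q=p_1$, $J=[0,T+\eta]$, and $k=n-1$. It gives
\[
    M(\chi,T)\ge2n+(n-2)(n-1)=n^2-n+2,
\]
which matches \eqref{eq:upper}.

\paragraph{Stability.}
Let $\mathsf E$ be the forward shift on sequences. The operator $(\mathsf E-1)\prod_k(\mathsf E+z_k)$ is monic of degree $n-1$, and it maps \eqref{eq:linearization} to the constant $\sigma\prod_k(1+z_k)$. For the tangent vector $\theta'(0)$, its value at $l=1$ is $\xi_n=1$. Hence $\sigma(\varepsilon)>0$ for small $\varepsilon>0$. If $n\ge5$, also $\log z_k>0$. All roots of $\chi$ then have positive real part, so $A$ is Hurwitz.

\paragraph{Persistence.}
Keep $T$ fixed and describe solutions by their initial data. The critical values near $t_1,\ldots,t_{n-1}$ are smooth functions of these data and of $\chi$. Their differential in the data is $(h_{t_1},\ldots,h_{t_{n-1}})$, which is onto. By the implicit function theorem, every nearby polynomial has a solution near $g$ with the same $n-1$ critical values. The remaining properties used above are open: the strict inequalities in \eqref{eq:pattern}, the independence of the contacts, and the bounds on $\eta=b-a-T$. Hence $M=n^2-n+2$ on a neighbourhood of $\chi$.

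\subsection{Two states}

For $n=2$ and real roots, Theorem~\ref{thm:real} gives $M\le3$. Its proof does not use this subsection. Since $T_0=0$ when $n=2$, it also gives $M=3$ whenever $A$ has two negative eigenvalues.

Let the roots be $\sigma\pm i\omega$ with $\omega>0$. Take independent sets $E_1,E_2$ for the two coordinates from Proposition~\ref{prop:duality}. Each has at most two times, of which at most one is interior. If their union had four elements, they would be $\{0,t\}$ and $\{t',T\}$ with $t,t'$ interior.

The critical points of a nonzero $p\in V$ are spaced by $\pi/\omega$, and the moduli of consecutive critical values have ratio $e^{\sigma\pi/\omega}$. If $\sigma>0$, then $|p|<1$ to the left of an interior contact, which excludes $\{0,t\}$. If $\sigma<0$, the same argument excludes $\{t',T\}$. If $\sigma=0$, a function with an interior contact has amplitude one. Its contacts differ by multiples of $\pi/\omega$, so no two are independent. Thus $|E_1\cup E_2|\le3$, and Theorem~\ref{thm:main} is proved. \qed

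\section{Proofs for a prescribed spectrum}
\label{app:spectrum}

\subsection{The lower bound for every spectrum}

Let $n\ge3$ and $k=\lfloor(n-1)/2\rfloor$. The combinations of $h_0$, $h_T$, and at most $k-1$ further evaluations form a smooth image of $\R^{2k}$. Since $2k<n$, this is a null subset of $V^*$. Choose $\ell$ outside it. If $1\in V$, require also $|\ell(1)|<\|\ell\|$, which holds on a nonempty open set.

For $\eta>0$, apply Proposition~\ref{prop:duality} on $[0,T+\eta]$. It gives a norming function $q_\eta$ on that interval and a representation
\[
    \ell=\sum_{i=1}^rc_i^\eta\, h_{t_i^\eta},\qquad
    \sum_i|c_i^\eta|=\ell(q_\eta)\le\|\ell\|,
\]
on $r\le n$ independent contacts of $q_\eta$. Along a sequence $\eta\to0$, the number $r$ is constant and the times and coefficients converge. The limit represents $\ell$ on $[0,T]$, so the moduli of its coefficients sum to at least $\|\ell\|$. Hence $\ell(q_\eta)\to\|\ell\|$, and $q_\eta$ is eventually nonconstant.

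By the choice of $\ell$, at least $k$ of the limiting times lie in $(0,T)$. The same then holds for the $t_i^\eta$ when $\eta$ is small. Lemma~\ref{lem:translation} with $q=q_\eta$ and $d=0$ gives $M\ge nk$. This proves Theorem~\ref{thm:generic}(a). \qed

\subsection{Alternation and independent contact sets}

The next result is due to Voigt \cite{voigt}. We include a short Borsuk--Ulam proof for completeness.

\begin{lemma}[Alternation]
\label{lem:alternation}
Let $n\ge2$. Every $n$-dimensional space of real continuous functions on a compact interval contains a function $p$ with $\max|p|=1$ that takes the values $1$ and $-1$ alternately at $n$ increasing points.
\end{lemma}

\begin{proof}
For even $r$, the map $p\mapsto\bigl(\int p(t)^{r+1}t^j\,dt\bigr)_{j=0}^{n-2}$ is odd and continuous on the unit sphere of the space. By the Borsuk--Ulam theorem it has a zero $p_r$. Along a subsequence $r\to\infty$, the functions $p_r$ converge uniformly to some $p$, and the probability measures proportional to $p_r^{\,r}\,dt$ converge weakly to some $\nu$.

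For small $\epsilon>0$ and large $r$, we have $|p_r|\ge1-\epsilon$ on a fixed interval and $|p_r|\le1-2\epsilon$ on $\{|p|<1-3\epsilon\}$. So $\nu$ is carried by $\{|p|=1\}$. Passing to the limit gives $\int pf\,d\nu=0$ for every polynomial $f$ of degree at most $n-2$. If $p$ changed sign at most $n-2$ times along $\{|p|=1\}$, some such $f$ would satisfy $pf>0$ on that set, a contradiction.
\end{proof}

Call $(\chi,T)$ \emph{regular} if $Z(p)$ is independent for every nonconstant $p\in V_\chi$ of norm one.

\begin{lemma}[Counts in the regular case]
\label{lem:regular}
Let $n\ge2$ and let $(\chi,T)$ be regular. Then either $\kappa=n-2$ and $M=n^2-2n+2$, or $\kappa=n-1$ and $M\in\{n^2-n+1,\,n^2-n+2\}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:alternation} and regularity give a nonconstant $p_1$ with $\rank Z(p_1)=n$. We first show that $\kappa\ge n-2$ and $M\ge n^2-2n+2$. Both are trivial for $n=2$.

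For $n\ge3$, choose $L>0$ with $\max_{[0,T+1]}|p'|\le L\|p\|$ for all $p\in V$, and let $0<\eta<\min\{1,2/L\}$. Lemma~\ref{lem:alternation} on $[0,T+\eta]$ gives a function $q$ with $n$ alternation points. They are at least $2/L$ apart. At most one equals $0$ and at most one lies in $[T,T+\eta]$. Thus $\|q\|=1$ and $q$ has at least $n-2$ interior contacts, which are independent by regularity. So $\kappa\ge n-2$. Lemma~\ref{lem:translation} with the family $p_1$ gives
\[
    M\ge n+(n-1)(n-2)=n^2-2n+2 .
\]
If $\kappa=n-2$, then \eqref{eq:upper} gives equality.

If $\kappa=n-1$, take a nonconstant $q$ of norm one with $n-1$ independent interior contacts. By regularity it has at most $n$ contacts, so $|q|<1$ at one endpoint. Hence $|q|\le1$ on a larger interval. Lemma~\ref{lem:translation} gives $M\ge n+(n-1)^2=n^2-n+1$, and \eqref{eq:upper} completes the proof.
\end{proof}

\subsection{Real spectra}
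\label{app:real}

We prove Theorem~\ref{thm:real}. If $\psi$ has degree $d$ and only real roots, Rolle's theorem shows that a nonzero element of $V_\psi$ has at most $d-1$ real zeros, counted with multiplicity. In particular, any $n$ distinct times are independent for $V_\chi$. A nonconstant function of norm one has at most $n-1$ interior contacts.

\paragraph{Functions with $n-1$ interior contacts.}
Suppose that a nonconstant $p$ of norm one has interior contacts $t_1<\cdots<t_{n-1}$. Then $p'$ has no other real zero, so $p$ is strictly monotone on each complementary interval. The values $p(t_i)$ alternate, and $p$ has $n-2$ zeros between $t_1$ and $t_{n-1}$. On each of the two unbounded intervals, $|p|$ initially decreases as one moves outward. It can return to one only after a zero. Since $p$ has at most $n-1$ zeros,
\begin{equation}
    |p|<1\ \text{ on at least one of }\ (-\infty,t_1)\ \text{ and }\ (t_{n-1},\infty).
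    \label{eq:one-side}
\end{equation}
So $0$ and $T$ cannot both be contacts. It follows that every nonconstant function of norm one has at most $n$ contacts, and $(\chi,T)$ is regular.

Because $p'$ has $n-1$ zeros, it lies in no $V_\psi$ with $\psi$ a proper divisor of $\chi$. Hence $\chi(0)\ne0$, and every root of $\chi$ occurs as an exponent in $p$. If the roots had both signs, $|p|$ would tend to infinity in both directions, contrary to \eqref{eq:one-side}. Thus $\kappa=n-1$ requires roots of one strict sign. For all other real spectra, Lemma~\ref{lem:regular} gives $M=n^2-2n+2$.

\paragraph{The threshold.}
The reflection $\tau\mapsto T-\tau$ negates the roots and preserves $M$. We may therefore assume that all roots are negative, so that all functions in $V$ vanish at $+\infty$. Lemma~\ref{lem:alternation} on the compactified half-line gives, after a change of sign, a function $P$ with $|P|\le1$ and $P(s_i)=(-1)^i$ at finite points $0\le s_0<\cdots<s_{n-1}$. Since $P'$ has at most $n-1$ zeros, $s_0=0$, and $s_1,\ldots,s_{n-1}$ are all the zeros of $P'$ and are simple. This proves existence in \eqref{eq:chebyshev}.

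For uniqueness, let $\widetilde P\ne P$ be another such function and put $f=P-\widetilde P$. Then $(-1)^if(s_i)\ge0$, and these numbers are not all zero. Let $L_i\in V$ be the Lagrange basis at $s_0,\ldots,s_{n-1}$. The only zeros of $L_i$ are the simple zeros $s_j$, $j\ne i$, so $(-1)^iL_i(-1)>0$. Hence $f(-1)=\sum_if(s_i)L_i(-1)>0$. Exchanging the two functions gives $f(-1)<0$, a contradiction.

If $T>T_0$, then $P(\cdot+s_1-\epsilon)$ has norm one and $n-1$ interior contacts for small $\epsilon>0$. So $\kappa=n-1$. Conversely, let $p$ have $n-1$ interior contacts, as above. It tends monotonically to zero to the right of $t_{n-1}$. To the left of $t_1$ it is monotone and unbounded, and it initially moves toward zero. It therefore takes the value $-p(t_1)$ at some $t_0<t_1$. By uniqueness, $p(\cdot+t_0)=\pm P$, and $T>t_{n-1}-t_1=T_0$. Thus $\kappa=n-1$ exactly when $T>T_0$.

\paragraph{The count.}
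Lemma~\ref{lem:regular} settles $T\le T_0$ and gives $M\ge n^2-n+1$ for $T>T_0$. For the reverse inequality, take any basis of $V^*$ and independent sets $E_1,\ldots,E_n$ from Proposition~\ref{prop:duality}. All norming functions are nonconstant, so each $E_j$ has at most $n-1$ interior times. If one has fewer, their union has at most $n(n-1)-1+2$ elements. Otherwise each norming function decays monotonically after its last interior contact, so no $E_j$ contains $T$. The union again has at most $n(n-1)+1$ elements. This proves Theorem~\ref{thm:real}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:damped}]
Let $V_0$ be the history space of $(A,C)$. The damped system has history space $e^{\varepsilon\tau}V_0$ and is regular. Suppose that $\kappa=2$ along a sequence $\varepsilon\to0$. The corresponding functions of norm one have two critical points in $[0,T]$, with values $1$ and $-1$. A subsequence converges in $C^1[0,T]$ to some $p\in V_0$ with the same property. Since $A$ is singular, the nonzero function $p'$ solves a second-order equation with real characteristic roots. It cannot have two zeros.

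Hence $\kappa\le1$ for small $\varepsilon$. The alternating function of Lemma~\ref{lem:alternation} then has a contact at $0$. So the measured coordinate $\ell_j=h_0$ has norm one and is recovered optimally at delay zero. By Lemma~\ref{lem:upper}, each of the other two coordinates needs at most one time besides $0$ and $T$.
\end{proof}

\subsection{Generic spectra}

\begin{lemma}[Generic independence]
\label{lem:generic}
For fixed $T>0$, the pair $(\chi,T)$ is regular for almost every real monic $\chi$ of degree $n$.
\end{lemma}

\begin{proof}
We may restrict attention to polynomials with simple nonzero roots. For such a polynomial $\psi$ of degree $d\ge1$, with roots $\lambda_1,\ldots,\lambda_d$, call $p\in V_\psi$ \emph{full} if
\[
    p(\tau)=\sum_{k=1}^da_ke^{\lambda_k\tau}\qquad\text{with every }a_k\ne0 .
\]
Let $\mathcal B_d\subset\R^d$ consist of those $\psi$ for which there are a full $p$, times $0\le t_1<\cdots<t_N\le T$ with $N\ge1$, and nonzero real numbers $c_i$ such that
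\begin{equation}
\begin{gathered}
    p(t_i)^2=1\ \text{ for all }i,\qquad
    p'(t_i)=0\ \text{ if }0<t_i<T,\\
    \sum_ic_ih_{t_i}=0,\qquad
    \rank\{t_1,\ldots,t_N\}\ge N-1 .
\end{gathered}
    \label{eq:circuit}
\end{equation}
Evaluations and ranks here refer to $V_\psi$.

\emph{Step 1: reduction.} It suffices to prove that every $\mathcal B_d$ is null. Indeed, suppose that a nonconstant $p\in V_\chi$ of norm one has a dependent contact set. Then $p$ is full in $V_\psi$ for a real monic divisor $\psi$ of $\chi$, of some degree $d$. The contact set is also dependent for $V_\psi$, and a minimal dependent subset satisfies \eqref{eq:circuit}. So $\chi=\psi\phi$ with $(\psi,\phi)\in\mathcal B_d\times\R^{n-d}$. Multiplication of monic polynomials is a smooth map $\R^n\to\R^n$ and sends null sets to null sets.

\emph{Step 2: a smooth family.} Suppose that $\mathcal B_d$ is not null. Fix $N$ and specify which endpoints occur among the $t_i$; there are countably many choices. Describe $p$ by its initial data. For each choice, the tuples $(\psi,p,t,c)$ above form the zero set of finitely many real-analytic functions in an open subset of a Euclidean space. Such a set is a countable union of smooth submanifolds \cite[Section~2]{bierstone}. By Sard's theorem, the projection to $\psi$ is a submersion at some point of one of them. Hence $p$, $t_i$, and $c_i$ can be chosen as smooth functions of $\psi$ on a small ball $U\subset\R^d$. Each $t_i$ is either a fixed endpoint or interior throughout $U$.

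On $U$, the $\lambda_k$ and $a_k$ are smooth complex-valued functions. The coefficients of $\psi$ are polynomials in the roots, so the differentials of the $\lambda_k$ form a basis of the complexified cotangent space. Let $\partial_1,\ldots,\partial_d$ be the dual complex vector fields, so that $\partial_k\lambda_j=\delta_{jk}$. Define
\[
    F(z)=\sum_{i=1}^Nc_ie^{t_iz}.
\]
This is a nonzero entire function, and \eqref{eq:circuit} gives $F(\lambda_j)=0$ for every $j$.

\emph{Step 3: $N\le d$.} The value $p(t_i)$ is constant on $U$. Also $p'(t_i)\,\partial_kt_i=0$, because $t_i$ is either a critical point or fixed. Applying $\partial_k$ to $p(t_i)$ gives
\[
    a_kt_ie^{\lambda_kt_i}+\sum_j(\partial_ka_j)e^{\lambda_jt_i}=0 .
\]
Multiply by $c_i$ and sum over $i$. Since $a_k\ne0$, we obtain
\begin{equation}
    F'(\lambda_k)=0,\qquad k=1,\ldots,d.
    \label{eq:double-zeros}
\end{equation}
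Consequently
\[
    \sum_ic_it_i\,p'(t_i)=\sum_ka_k\lambda_kF'(\lambda_k)=0,\qquad
    \sum_ic_i\,p'(t_i)=\sum_ka_k\lambda_kF(\lambda_k)=0 .
\]
Interior times contribute nothing to these sums. The first identity gives $p'(T)=0$ if $T$ occurs among the $t_i$. The second then gives $p'(0)=0$ if $0$ occurs. So the nonzero function $p'\in V_\psi$ vanishes at every $t_i$. The rank of these times is at most $d-1$, and therefore $N\le d$.

\emph{Step 4: $N\ge d+1$.} Let $m_j$ be the order of the zero of $F$ at $\lambda_j$. By \eqref{eq:double-zeros}, $m_j\ge2$. These orders are finite and upper semicontinuous on $U$, so they are all constant near a point where their sum is least. Shrink $U$ to such a neighbourhood. With $z$ held fixed, put
\[
    G_k(z)=\partial_kF(z)=\sum_i\bigl(\partial_kc_i+c_iz\,\partial_kt_i\bigr)e^{t_iz}.
\]
Applying $\partial_k$ to the identity $F^{(r)}(\lambda_j)=0$ gives
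\begin{equation}
    G_k^{(r)}(\lambda_j)=-\delta_{jk}F^{(r+1)}(\lambda_j),\qquad 0\le r<m_j .
    \label{eq:tangent}
\end{equation}
The $d$ functionals $G\mapsto G^{(m_j-1)}(\lambda_j)$ vanish on $F$ and on $zF$. By \eqref{eq:tangent}, they form an invertible diagonal matrix on $G_1,\ldots,G_d$. Hence $F,zF,G_1,\ldots,G_d$ are linearly independent.

These $d+2$ functions lie in the $2N$-dimensional complex space spanned by the $e^{t_iz}$ and $ze^{t_iz}$. By \eqref{eq:double-zeros} and \eqref{eq:tangent} with $r=0$, they all lie in the kernel of
\[
    G\longmapsto\bigl(G(\lambda_1),\ldots,G(\lambda_d)\bigr).
\]
The rank of this map is at least that of the matrix $(e^{t_i\lambda_j})$, which is at least $N-1$. Thus $d+2\le2N-(N-1)$, that is, $N\ge d+1$. This contradicts Step~3, so $\mathcal B_d$ is null.
\end{proof}

Lemmas~\ref{lem:regular} and~\ref{lem:generic} prove \eqref{eq:three-values}. It remains to find the three open sets. By Theorem~\ref{thm:real}, the value $n^2-2n+2$ holds for all polynomials with simple real roots of both signs. Appendix~\ref{app:sharp}, after rescaling time, gives an open set with the value $n^2-n+2$.

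For the middle value, take simple negative roots and scale them until $T_0<T$. For small $\epsilon>0$, the function $P(\cdot+s_1-\epsilon)$ has $n-1$ independent nondegenerate interior contacts, no other critical point, and no endpoint contact. The implicit function argument of Appendix~\ref{app:sharp} preserves these contacts for nearby polynomials, so $\kappa=n-1$ there. Their roots remain negative, and Appendix~\ref{app:real} gives $M=n^2-n+1$. This completes the proof of Theorem~\ref{thm:generic}. \qed

\end{document}
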